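\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bn}{\mathbf n}
\newcommand{\be}{\mathbf e}
\newcommand{\bd}{\mathbf d}
\newcommand{\bh}{\mathbf h}
\newcommand{\mA}{\mathbf A}
\newcommand{\mS}{\mathbf S}
\newcommand{\mT}{\mathbf T}
\newcommand{\mG}{\mathbf G}
\newcommand{\mP}{\mathbf P}
\newcommand{\cU}{\mathcal U}
\newcommand{\tU}{\widetilde{\mathcal U}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\vt}{\vartheta}
\newcommand{\vr}{\varrho}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\jb}[1]{\langle #1\rangle}

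\begin{document}
\begin{frontmatter}

\title{Circular and twisted rings generated by spectrally stable\\ modulated traveling waves in planar neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an isotropic neural field on the plane, with smooth and rapidly decaying kernels, whose restriction to the line has a spectrally stable modulated pulse or front of positive speed. We prove that radial data close to this wave along a large circle produce a ring that expands forever, with logarithmic corrections to its radius and to the phase of its modulation. If the wave is also transversally stable, we show that large convex rings follow a parabolic system for position and phase for all time, provided the solution of that system obeys suitable derivative bounds. It follows that a ring of large size $R$ whose modulation winds $O(\sqrt R)$ times is stable under bounded perturbations, and we compute its asymptotic shape and phase. The order $\sqrt R$ is optimal under an explicit condition. We verify the spectral hypotheses for rigid fronts in an open set of inhibition stabilized networks, and for a modulated front of a three-component field in which the optimality condition also holds. For the modulated pulses computed by Habib and Veltz they remain assumptions.
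\end{abstract}

\begin{highlights}
\item A spectrally stable modulated wave on the line generates circular waves.
\item Under transverse stability, large convex rings with winding number $O(\sqrt R)$ are stable.
\item An example shows that the order $\sqrt R$ cannot be improved in general.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A small visual stimulus evokes a wave of activity that spreads outward in the visual cortex of the awake monkey \cite{MRCD}. Motivated by this experiment, and following \cite{HE}, Habib and Veltz \cite{HV} studied waves in an inhibition stabilized network (ISN) on the line. They computed branches of stable \emph{modulated} traveling pulses, whose profile oscillates in the moving frame. The observed waves are two-dimensional, however, and the discussion of \cite{HV} singles out circular pulses as an open problem. We treat this problem, for modulated as well as rigid waves, under spectral assumptions on the planar wave.

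Expanding fronts are well understood for the scalar bistable reaction-diffusion equation. Their radius lags logarithmically behind $ct$ \cite{Uc}, and non-radial perturbations leave a permanent angle-dependent shift \cite{Ya,Ro}. For planar fronts, stability under localized perturbations was proved in \cite{Ka} for parabolic systems and in \cite{Fa} for a scalar nonlocal equation. The closest recent work is that of de Rijk and van Winden \cite{dRvW}. They treat bounded perturbations of rigid planar fronts in reaction-diffusion systems by means of a scalar viscous Hamilton--Jacobi equation. For planar neural fields, interface equations are available when the firing rate is a Heaviside function \cite{CSB}. We know of no earlier theorem on expanding modulated waves.

Modulation changes the problem. A modulated wave has two neutral directions, position and phase \cite{SS}, and curvature drives both. The phase can wind around a closed curve, so that rings fall into different topological classes. Finally, the effective equation is a system with critical quadratic gradient terms, for which neither a comparison principle nor the Cole--Hopf transformation is available in general.

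We show that spectral stability on the line is enough to produce large circular waves (theorem~\ref{th:radial}). With transverse stability, the effective system is valid for all time near any solution that satisfies scale-invariant derivative bounds (theorem~\ref{th:shadow}). This gives stable convex rings of large size $R$ with winding number $O(\sqrt R)$ (theorem~\ref{th:twist}). Theorems~\ref{th:pls} and \ref{th:sharp} describe two ways in which stability can fail. The second, caused by too much winding, has no counterpart for rigid waves.

Equations for the position and phase of a wave are classical at a formal level \cite{Ku,Ke}. For wave trains they have been justified on long finite time intervals \cite{DSSS}. To reach infinite time we solve the effective system on time steps of fixed large length, and after each step we move the neutral part of the error into the phase. The critical terms are controlled by a local space-time $L^2$ bound on the gradient, an idea taken from Koch--Tataru \cite{KT} and Koch--Lamm \cite{KL}.

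The model is given in section~\ref{s:model}, and section~\ref{s:informal} explains the scales involved. The results are stated in section~\ref{s:main}. Section~\ref{s:linear} contains the linear estimates and section~\ref{s:approx} the analysis of one time step. Existence and stability are proved in section~\ref{s:stab}, and instability in section~\ref{s:instab}. Examples are constructed in section~\ref{s:ex}, and section~\ref{s:disc} lists what remains open.

\section{The neural field model}\label{s:model}

The two-population model of \cite{HE,HV}, posed on $\R^2$, reads
\begin{equation}\label{eq:wc}
\begin{aligned}
\partial_tu&=-u+S(a_{ee}K_e*u-a_{ei}K_i*v-\theta_e),\\
\tau\partial_tv&=-v+S(a_{ie}K_e*u-a_{ii}K_i*v-\theta_i),
\end{aligned}
\end{equation}
with $S(I)=(1+e^{-\beta I})^{-1}$ and $K_j(x)=(2\pi\sigma_j^2)^{-1}e^{-|x|^2/2\sigma_j^2}$. A stable homogeneous state is \emph{inhibition stabilized} if $a_{ee}S'>1$ at its excitatory input. We work with the more general equation
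\begin{equation}\label{eq:nf}
\partial_t\bu=\mathbf F(\bu):=-L\bu+f(W*\bu),\qquad \bu(x,t)\in\R^P,\quad x\in\R^2 .
\end{equation}

\begin{hypothesis}\label{H1}
The eigenvalues of the real matrix $L$ have positive real parts. The map $f$ is smooth and bounded, with all derivatives bounded. The entries of the matrix $W$ are radial Schwartz functions.
\end{hypothesis}

We set
\[
W_k(\xi)=\int_\R W(\xi,y)e^{-iky}dy,\qquad M(\xi)=\frac12\int_\R y^2W(\xi,y)dy,
\]
so that $W_k=W_0-k^2M+O(k^4)$. Solutions that depend on one coordinate solve the neural field equation on the line with kernel $W_0$. For \eqref{eq:wc}, this is the equation simulated in \cite{HV}.

\section{Informal introduction to rings and their phases}\label{s:informal}

A modulated traveling wave (MTW) is a solution $U(x_1-ct,t)$ with $U(\xi,s)$ periodic in $s$. It belongs to the family $U(\xi-\gamma,s+\phi)$, indexed by $\Phi=(\gamma,\phi)$. To build a ring, we place this wave along a large convex curve and let $\Phi$ depend on time and on the direction $\vt$ of the normal. If $\vr$ is the radius of curvature, an expansion in derivatives gives
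\begin{equation}\label{eq:phase}
\partial_t\Phi=D\,\partial_\vt(\vr^{-2}\partial_\vt\Phi)+\vr^{-2}Q(\partial_\vt\Phi,\partial_\vt\Phi)-\vr^{-1}\bd ,
\end{equation}
with a matrix $D$, a bilinear map $Q$ and a vector $\bd$ defined in \eqref{eq:DQ} below.

For a circle, $\vr=R+ct$. The last term of \eqref{eq:phase} is not integrable in time and produces logarithmic shifts. The other two terms act for a finite effective time $\int_0^\infty\vr^{-2}dt=1/(cR)$. During the whole life of the ring, diffusion therefore covers only an angle of order $R^{-1/2}$. A phase that winds $N$ times varies by $O(1)$ over this angle exactly when $N=O(\sqrt R)$.

\section{Notations and main results}\label{s:main}

\subsection{Notations}
We write $\cC(\R^d)$ for the bounded uniformly continuous functions, $\norm\cdot$ for the supremum norm and the associated operator norms, and $X=\cC(\R)$. Equation \eqref{eq:nf} is a globally Lipschitz differential equation in $\cC(\R^2)$, and solutions are understood in this space. We set $\jb x=(1+|x|^2)^{1/2}$. A function \emph{decays rapidly} if it is $O(\jb\xi^{-j})$ for every $j$. The canonical basis of $\R^2$ is $\be_1,\be_2$. The positive constants $C,\alpha$ may change from line to line and never depend on $R$ or $t$.

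\subsection{The planar wave}
Let $U(\xi,s)$ be a smooth solution, $T$-periodic in $s$, of
\begin{equation}\label{eq:wave}
\partial_sU=c\,\partial_\xi U-LU+f(W_0*U),\qquad c>0 .
\end{equation}
For a MTW we put $m=2$. We also allow rigid waves, for which $\partial_sU=0$. In that case $m=1$, $T>0$ is arbitrary, and all terms involving $\phi$, $\be_2$ or a winding number are to be dropped.

Let $E$ and $H$ be the first and second derivatives at $\Phi=0\in\R^m$ of $\Phi\mapsto U(\xi-\gamma,s+\phi)$. Thus $E=(-\partial_\xi U,\partial_sU)$ when $m=2$, and we write $E(s)=E(\cdot,s)$. Perturbations with transverse wavenumber $k$ obey $\partial_sv=\mA_k(s)v$, where
\[
\mA_k(s)v=c\,\partial_\xi v-Lv+B(\cdot,s)\,W_k*v,\qquad B=df(W_0*U).
\]
We denote by $\mT_k(t,s)$ the evolution family on $X$ and by $\mS_k=\mT_k(T,0)$ the monodromy operator.

\begin{hypothesis}[Stability on the line]\label{H2}
$U$ tends to constants $\bu_\pm$ as $\xi\to\pm\infty$, and its derivatives of order at least one decay rapidly, uniformly in $s$. The number $1$ is an isolated eigenvalue of $\mS_0$ of algebraic multiplicity $m$, and the columns of $E(0)$ are a basis of its eigenspace. The rest of the spectrum lies in the open unit disk.
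\end{hypothesis}

Pulses ($\bu_+=\bu_-$) and fronts are both allowed. Write the spectral projector at $1$ as $E(0)\Pi(0)$, with $\Pi(0):X\to\R^m$, and put $\Pi(s)=\Pi(0)\mT_0(nT,s)$ for any integer $n\ge s/T$. Then $\Pi$ is $T$-periodic, $\Pi(s)E(s)=I$, $\Pi(t)\mT_0(t,s)=\Pi(s)$, and
\begin{equation}\label{eq:dich}
\norm{\mT_0(t,s)-E(t)\Pi(s)}\le Ce^{-\alpha(t-s)},\qquad t\ge s .
\end{equation}
The coefficients of \eqref{eq:phase} are
\begin{equation}\label{eq:DQ}
D=\frac1T\int_0^T\Pi(s)\,[B\,M*E]\,ds,\qquad Q=\frac1T\int_0^T\Pi(s)\,[B\,M*H]\,ds,
\end{equation}
and $\bd=(d_1,d_2)=D\be_1$.

\begin{hypothesis}[Transverse stability]\label{H3}
The spectral radius of $\mS_k$ is less than $1$ for $k\ne0$, and the eigenvalues of $D$ have positive real parts.
\end{hypothesis}

\begin{remark}
These hypotheses concern the whole spectrum, not only the eigenvalues. If $\sigma_e=\sigma_i=\sigma$ in \eqref{eq:wc}, as in \cite{HV}, then $W_k=e^{-\sigma^2k^2/2}W_0$. Hypothesis~\ref{H3} can then be tested by repeating the one-dimensional Floquet computation with a uniformly reduced linear gain.
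\end{remark}

\subsection{Circular waves}

\begin{theorem}\label{th:radial}
Assume hypotheses~\ref{H1} and \ref{H2}. There are $\delta_0,R_0,C,\alpha>0$ with the following property. Let $R\ge R_0$ and let $\bu$ be a radial solution of \eqref{eq:nf} with
$\delta:=\sup_x|\bu(x,0)-U(|x|-R,0)|\le\delta_0$.
Then there are constants with $|\gamma_\infty|+|\phi_\infty|\le C(\delta+R^{-1}\log R)$ such that, for all $x$ and all $t\ge0$,
\begin{multline*}
\Big|\bu(x,t)-U\Big(|x|-R-ct+\tfrac{d_1}c\log\big(1+\tfrac{ct}R\big)-\gamma_\infty,\ t-\tfrac{d_2}c\log\big(1+\tfrac{ct}R\big)+\phi_\infty\Big)\Big|\\
\le C\Big(\delta e^{-\alpha t}+\frac{\log(R+t)}{R+t}\Big).
\end{multline*}
\end{theorem}

We call these solutions \emph{circular waves}.

\subsection{Convex and twisted rings}
Fix a smooth closed convex curve $\Gamma$ of positive curvature. Let $\vr_0(\vt)$ be its radius of curvature at the point with outer normal $\bn(\vt)=(\cos\vt,\sin\vt)$, and let $h_\Gamma(\vt)$ be its support function. For $R\ge1$, let $\zeta(x)$ be the signed distance to $R\Gamma$, positive outside, and let $\vt(x)$ be the normal angle at the nearest point. We put
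\[
r=r(t)=R+t,\qquad \vr(\vt,t)=R\vr_0(\vt)+ct .
\]
Fix $a>0$ such that $6a<\min(c,\min\vr_0)$ and $\vt$ is smooth on $\{\zeta>-3aR\}$. Let $\chi=\chi_0((\zeta-ct)/(ar))$, where $\chi_0$ is a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $(-2,2)$.

A \emph{phase} with winding number $N\in\mathbb Z$ is a continuous function $\Phi=(\gamma,\phi)$ of $\vt$, and possibly of $t$, with $\Phi(\vt+2\pi)=\Phi(\vt)+NT\be_2$. The associated ring is
\[
\cU_t[\Phi]=\chi\,U(Z)+(1-\chi)\bu_\pm,\qquad Z=(\xi,s)=\big(\zeta-ct-\gamma(\vt),\ t+\phi(\vt)\big),
\]
where $\pm$ is the sign of $\zeta-ct$. The map $\Phi\mapsto\cU_t[\Phi]$ is Lipschitz for the supremum norms, uniformly in $R$ and $t$. The \emph{defect} $\bh$ of a smooth phase is the left side of \eqref{eq:phase} minus the right side.

\begin{definition}
Let $\Lambda=(\Lambda_j)_{j\ge0}$ be positive numbers. A smooth phase $\Phi^*=(\gamma^*,\phi^*)$ defined for $t\ge0$ is \emph{$\Lambda$-admissible} if $\norm{\gamma^*(0)}\le\Lambda_0$ and
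\[
\norm{\partial_\vt^j\Phi^*}\le\Lambda_jR^{j/2}\quad(j\ge1),\qquad
\norm{\partial_\vt^j\bh}\le\Lambda_jR^{(j+1)/2}r^{-2}\quad(j\ge0).
\]
\end{definition}

The numbers $\Lambda_j$ need not be small.

\begin{theorem}\label{th:shadow}
Assume hypotheses~\ref{H1}--\ref{H3}, and fix $\Gamma$ and $\Lambda$. There are $\delta_0,R_0,C>0$ with the following property. Let $R\ge R_0$, let $\Phi^*$ be $\Lambda$-admissible, and let $\bu$ solve \eqref{eq:nf} with $\delta:=\norm{\bu(0)-\cU_0[\Phi^*(0)]}\le\delta_0$. Put $\varepsilon=\delta+R^{-1/4}$. Then there is a continuous $2\pi$-periodic function $\Psi_\infty$ with $\norm{\Psi_\infty}\le C\varepsilon$ such that, for all $t\ge0$,
\begin{equation}\label{eq:main}
\norm{\bu(t)-\cU_t[\Phi^*(t)]}\le C\varepsilon,\qquad
\norm{\bu(t)-\cU_t[\Phi^*(t)+\Psi_\infty]}\le C\varepsilon\Big(\frac R{R+t}\Big)^{1/8}.
\end{equation}
\end{theorem}

The perturbation need not be localized or differentiable, and its allowed size does not depend on $R$. We apply the theorem to explicit phases. For a smooth $2\pi$-periodic $\phi_0$, an integer $N$ and $\nu=NT/2\pi$, let
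\begin{equation}\label{eq:PhiN}
\Phi^N=(\nu\vt+\phi_0)\be_2-\frac{\bd}c\log\frac{\vr}{R\vr_0}+\frac{\nu^2t}{R\vr_0\vr}\,Q(\be_2,\be_2).
\end{equation}

\begin{theorem}\label{th:twist}
Assume hypotheses~\ref{H1}--\ref{H3}, and fix $\Gamma$, $\partial_\vt\phi_0$ and $\lambda>0$. Then theorem~\ref{th:shadow} applies to $\Phi^*=\Phi^N$, with the same constants for all $|N|\le\lambda\sqrt R$. The solutions that it describes satisfy
\[
\bu(x,t)-U\Big(|x|-ct+\tfrac{d_1}c\log t-\gamma_\infty(\arg x),\ t-\tfrac{d_2}c\log t+\phi_\infty(\arg x)\Big)\longrightarrow0
\]
as $t\to\infty$, uniformly in $x\ne0$. The limit phase has winding number $N$ and equals
\[
(\gamma_\infty,\phi_\infty)=(Rh_\Gamma,\ \nu\vt+\phi_0)+\frac\bd c\log\frac{R\vr_0}c+\frac{\nu^2}{cR\vr_0}Q(\be_2,\be_2)+\Psi_\infty .
\]
\end{theorem}

\subsection{Instabilities and examples}
A solution $\bu$ is \emph{uniformly stable} if for every $\epsilon>0$ there is $\delta>0$ such that, for every $t_0\ge0$, every solution that is $\delta$-close to $\bu$ at time $t_0$ stays $\epsilon$-close to it afterwards.

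\begin{theorem}\label{th:pls}
Assume hypotheses~\ref{H1} and \ref{H2}. If hypothesis~\ref{H3} holds, every circular wave is uniformly stable. If some $\mS_k$ has spectral radius greater than $1$, none is.
\end{theorem}

\begin{theorem}\label{th:sharp}
Assume hypotheses~\ref{H1}--\ref{H3} with $m=2$, and suppose that for some $k\in\R$
\begin{equation}\label{eq:ell}
-k^2D+2ik\,Q(\be_2,\cdot)\ \text{ has an eigenvalue with positive real part.}
\end{equation}
Let $\Gamma$ be the unit circle and $\phi_0=0$. There is $\epsilon_0>0$ such that for every $\delta>0$ one can find $\lambda>0$ with the following property. There are arbitrarily large $R$, with $N=\lambda\sqrt R$ an integer, and solutions of \eqref{eq:nf} such that
\[
\norm{\bu(0)-\cU_0[\Phi^N(0)]}\le\delta,\qquad \liminf_{t\to\infty}\norm{\bu(t)-\cU_t[\Phi^N(t)]}\ge\epsilon_0 .
\]
In particular, $\lambda\sqrt R$ in theorem~\ref{th:twist} cannot be replaced by a function of $R$ whose ratio to $\sqrt R$ tends to infinity.
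\end{theorem}

\begin{proposition}\label{pr:ex}
\leavevmode
\begin{enumerate}
\item For a nonempty open set of parameters, \eqref{eq:wc} has a rigid front that satisfies hypotheses~\ref{H2} and \ref{H3} and leaves an inhibition stabilized state behind it.
\item There is an equation \eqref{eq:nf} with $P=3$ and a Gaussian kernel that has a modulated front satisfying hypotheses~\ref{H1}--\ref{H3} and \eqref{eq:ell}.
\end{enumerate}
\end{proposition}

\section{Linear estimates}\label{s:linear}

Hypotheses~\ref{H1} and \ref{H2} are in force in sections~\ref{s:linear}--\ref{s:instab}. We begin with the correctors of the ring ansatz.

\begin{lemma}\label{le:corr}
There are $C^1$ functions $V_1,V_2$ of $(\xi,s)$, $T$-periodic in $s$ and bounded together with their first derivatives, such that
\begin{equation}\label{eq:corr}
(\partial_s-\mA_0)V_1=B\,M*E-ED,\qquad (\partial_s-\mA_0)V_2=B\,M*H-EQ .
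\end{equation}
\end{lemma}
\begin{proof}
Let $g$ be $B\,M*E$ or $B\,M*H$, and let $\bar g$ be the mean of $\Pi g$. By \eqref{eq:dich},
\[
V(t)=\int_{-\infty}^t\big(\mT_0(t,s)-E(t)\Pi(s)\big)g(s)\,ds+E(t)\int_0^t\big(\Pi(s)g(s)-\bar g\big)ds
\]
is a bounded periodic mild solution. Hence
\[
V(\xi,t)=\int_0^\infty e^{-Ls}\,[B\,W_0*V+g-E\bar g](\xi+cs,t-s)\,ds .
\]
The bracket and its $\xi$-derivative are bounded and continuous. So are, therefore, $\partial_\xi V$ and $(\partial_t-c\partial_\xi)V$.
\end{proof}

Let $\mT(t,s)$ be the evolution family on $\cC(\R^2)$ of the linearization at the planar wave, in the moving coordinates $(\xi,y)$.

\begin{lemma}\label{le:lin}
\leavevmode
\begin{enumerate}
\item The linearizations of \eqref{eq:nf} at $\bu_\pm$ are exponentially stable on $\cC(\R^2)$.
\item Assume hypothesis~\ref{H3}. For $v\in\cC(\R^2)$ and $t-s=\ell^2\ge1$, there is a smooth $g:\R\to\R^m$ such that
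\[
\norm{\mT(t,s)v-E(\xi,t)g(y)}\le C\ell^{-1}\norm v,\qquad \norm{\partial_y^jg}\le C\ell^{-j}\norm v\quad(0\le j\le4).
\]
In particular, $\mT(t,s)$ is bounded uniformly in $t\ge s$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of 1.} Apply \eqref{eq:dich} to $e^{ik\xi}v_0$ and let $\xi\to\pm\infty$. Since $W$ is radial, this shows that the symbol $\mA_\pm(\mathbf k)=-L+df(\hat W(0)\bu_\pm)\hat W(\mathbf k)$ satisfies $|e^{t\mA_\pm(\mathbf k)}|\le Ce^{-\alpha t}$ for all $\mathbf k\in\R^2$. By Duhamel's formula, every Schwartz seminorm of $e^{t\mA_\pm}-e^{-tL}$ then decays exponentially. So does the $L^1$ norm of its inverse Fourier transform.

\textbf{Proof of 2.} Suppose first that $s=0$ and $t=nT$. Let $\mS_\infty v=e^{-LT}v(\cdot+cT)$. By the Dyson series, $\mT(T,0)-\mS_\infty$ is the convolution in $y$ with an $\mathcal L(X)$-valued Schwartz function, whose symbol is $\mS_k-\mS_\infty$.

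For small $k$, let $P_k$ be the spectral projector of $\mS_k$ for the spectrum near $1$, and put
\[
E_k=P_kE(0),\qquad \Pi_k=(\Pi(0)E_k)^{-1}\Pi(0)P_k,\qquad J_k=\Pi_k\mS_kE_k .
\]
These are smooth and even in $k$, and $\mS_k^nP_k=E_kJ_k^n\Pi_k$. We have
\[
\Pi_k(\mS_0-I)E_k=(\Pi_k-\Pi_0)(\mS_0-I)(E_k-E_0)=O(k^4).
\]
Duhamel's formula for $\mS_k-\mS_0$ therefore gives
\begin{equation}\label{eq:J}
J_k=I-k^2TD+O(k^4).
\end{equation}
Choose a scalar product on $\R^m$ with $\langle Dw,w\rangle\ge\alpha|w|^2$. Then \eqref{eq:J} gives $|\partial_k^lJ_k^n|\le Cn^{l/2}e^{-\alpha nk^2}$ for $l\le2$ and small $k$. With an even cutoff $\varphi(k)$ of small support, equal to $1$ near $0$, write
\[
\mS_k^n=\varphi E_kJ_k^n\Pi_k+\mS_\infty^n+\varphi\big(\mS_k^n(I-P_k)-\mS_\infty^n\big)+(1-\varphi)(\mS_k^n-\mS_\infty^n).
\]
By hypothesis~\ref{H3} and the convergence $\mS_k\to\mS_\infty$, the spectra involved in the last two terms lie in a fixed disk of radius less than $1$. Cauchy's formula shows that these terms and their first two $k$-derivatives are $O(e^{-\alpha n}\jb k^{-2})$. Their kernels are thus $O(e^{-\alpha n}\jb y^{-2})$. Also $\norm{\mS_\infty^n}\le Ce^{-\alpha n}$.

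A symbol whose derivatives of order $l\le2$ are $O(n^{(l-j)/2}e^{-\alpha nk^2})$ has a kernel bounded by $Cn^{-(j+1)/2}(1+y^2/n)^{-1}$, of $L^1$ norm $O(n^{-j/2})$. Define $g$ by applying the symbol $\varphi J_k^n\Pi_k$ to $v$. The estimates follow by using this bound for $k^j\varphi J_k^n\Pi_k$ and for $\varphi(E_k-E_0)J_k^n\Pi_k$.

For general $s,t$ we may take $g=0$ if $t-s\le3T$. Otherwise we compose with evolutions over less than one period at both ends. At the final end we use $\mT(t,nT)[E(0)g]=E(t)g+O(\norm{g'})$, which holds because $W*(Eg)-(W_0*E)g=O(\norm{g'})$.
\end{proof}

\section{Approximate rings}\label{s:approx}

\subsection{The residual}
In the tube $|\zeta-ct|<3ar$, both $\vr$ and $R\vr_0+\zeta$ are comparable to $r$, and
\begin{equation}\label{eq:geom}
\nabla\zeta=\bn,\qquad\nabla\vt=\frac{\bn^\perp}{R\vr_0+\zeta},\qquad |\nabla^j\vt|+|\nabla^{j+1}\zeta|\le C_jr^{-j}\quad(j\ge1).
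\end{equation}
For a smooth phase $\Phi$, put $p=\vr^{-1}\partial_\vt\Phi$ and $q=\vr^{-2}\partial_\vt^2\Phi-\vr^{-1}\be_1$. The corrected ring is
\[
\tU_t[\Phi]=\cU_t[\Phi]+\chi V,\qquad V=V_1(Z)q+V_2(Z)(p,p).
\]
With $[\Phi]_j=r^{-j}\max_{1\le l\le j}\norm{\partial_\vt^l\Phi}$, we measure terms of first, second and third order by
\begin{gather*}
\eta=r^{-1}(1+\norm\gamma)+[\Phi]_1+[\Phi]_2,\qquad \mu=r^{-1}+[\Phi]_1^2+[\Phi]_2,\\
\cR=\eta\mu+[\Phi]_3+[\Phi]_4+\norm\bh+[\bh]_1+[\bh]_2 .
\end{gather*}
Note that $|V|\le C\mu$ and $r^{-2}\le\cR$, and that $\mu\le\eta$ when $\eta\le1$.

\begin{lemma}\label{le:res}
If $\eta\le\min(1,a/8)$, then $\tU=\tU_t[\Phi(t)]$ satisfies $\|\partial_t\tU-\mathbf F(\tU)\|\le C\cR$.
\end{lemma}
\begin{proof}
We have $W*\tU(x)=\int W(z)\tU(x+z)dz$. The region $|z|>ar/8$ contributes $O(r^{-2})$ to all the integrals below, so we take $|z|\le ar/8$. The definition of $\bh$, differentiated up to twice in $\vt$, gives the following bounds in the tube:
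\begin{equation}\label{eq:slow}
\partial_t\Phi=Dq+Q(p,p)+O(\cR),\qquad |\nabla_{x,t}\,q|+|\nabla_{x,t}(p\otimes p)|\le C\cR .
\end{equation}

\textbf{Case $|\zeta(x)-ct|\le ar/2$.} Here $\chi(x+z)=1$. Write $z=z_1\bn+z_2\bn^\perp$, with $\bn$ taken at $x$, and
\[
\Delta=\Phi(\vt(x+z))-\Phi(\vt(x))-\big(\zeta(x+z)-\zeta(x)-z_1\big)\be_1 .
\]
If $Z(x)=(\xi,s)$, then $Z(x+z)=(\xi+z_1-\Delta_1,s+\Delta_2)$. The ratio $b=\vr/(R\vr_0+\zeta)=\vr/(\vr+\xi+\gamma)$ is bounded and equals $1+O(\eta\jb\xi)$. Taylor's formula and \eqref{eq:geom} give
\[
\Delta=bpz_2+O(\mu|z|^2),\qquad \Delta=bpz_2+\tfrac12qz_2^2+O(\cR\jb\xi\jb z^3).
\]
Therefore $\Delta\otimes\Delta=z_2^2\,p\otimes p+O(\cR\jb\xi\jb z^4)$ and $|\Delta|^3\le C\cR\jb z^6$.

Expand $U$ to second order at $(\xi+z_1,s)$. Since $\jb\xi\le2\jb{\xi+z_1}\jb z$, the factors $\jb\xi$ are absorbed by the decay of $E$ and $H$. The term $bpz_2$ is odd in $z_2$ and integrates to zero. For the corrector we use \eqref{eq:slow}, the Lipschitz bounds on $V_1,V_2$, and $|\Delta|\le C\eta\jb z^2$. We obtain
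\[
W*\tU=W_0*U+M*\big(Eq+H(p,p)\big)+W_0*V+O(\cR).
\]
On the right, $p$ and $q$ are frozen at $x$ and the convolutions in $\xi$ are evaluated at $Z(x)$. With the same convention, \eqref{eq:slow} gives
\[
\partial_t\tU=(\partial_s-c\partial_\xi)(U+V)+E\big(Dq+Q(p,p)\big)+O(\cR).
\]
Now expand $f$ at $W_0*U$. The remainder is $O(\mu^2)=O(\cR)$, and all other terms cancel by \eqref{eq:wave} and \eqref{eq:corr}.

\textbf{Case $|\zeta(x)-ct|>ar/2$.} On the disk $|z|\le ar/8$ we have $|\xi|\ge ar/4$ wherever $\chi\neq0$. Hence $\cU_t-\bu_\pm$ and $\partial_t\cU_t$ are $O(\cR)$ there, and $\mathbf F(\bu_\pm)=0$. If $\chi$ vanishes on the disk, we are done. Otherwise the disk lies in the tube. The computation for $V$ above and $|\nabla_{x,t}\chi|\le C/r$ show that the residual is $\chi(\partial_s-\mA_0)V+O(\cR)$. This is $O(\cR)$, because the right sides of \eqref{eq:corr} decay rapidly.
\end{proof}

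\subsection{One time step}
After a long step, most of the error can be removed by a small and slowly varying change of phase.

\begin{lemma}\label{le:step}
Assume hypothesis~\ref{H3}. There is $C_1$ such that for every $\ell\ge1$ there is $\eta_0>0$ with the following property. Let $t_+=t_-+\ell^2$, let $\Phi$ be a smooth phase on $[t_-,t_+]$, and let $\bu$ solve \eqref{eq:nf}. Put $w(t)=\bu(t)-\tU_t[\Phi(t)]$, $\omega=\norm{w(t_-)}$ and $\bar\cR=\sup\cR$. Suppose that $\omega$, $\bar\cR$ and $\sup\eta$ are at most $\eta_0$. Then
\begin{equation}\label{eq:step0}
\norm{w(t)}\le C_1(\omega+\ell^2\bar\cR),\qquad t_-\le t\le t_+,
\end{equation}
and there is a smooth $2\pi$-periodic function $g$ such that
\begin{gather}
\norm{\partial_\vt^jg}\le C_1\big(r(t_+)/\ell\big)^j\omega\qquad(0\le j\le4),\label{eq:step1}\\
\|\bu(t_+)-\tU_{t_+}[\Phi(t_+)+g]\|\le C_1(\ell^{-1}\omega+\ell^2\bar\cR).\label{eq:step2}
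\end{gather}
If $\Gamma$ is the unit circle, $\Phi$ is independent of $\vt$ and $\bu$ is radial, then hypothesis~\ref{H3} is not needed and $g$ can be taken constant.
\end{lemma}
\begin{proof}
Constants written $C_\ell$ may depend on $\ell$, and the others do not. We have $r\ge1/\eta_0$, so $r$ is as large as we wish compared with $\ell$.

\textbf{Comparison with planar problems.} Call $x_0$ \emph{inner} if $|\zeta(x_0)-ct_+|\le ar(t_+)/2$. For such a point let $(\xi_0,s_0)=Z(x_0,t_+)$ and $\bn_0=\bn(\vt(x_0))$, and define the planar wave
\[
U^{x_0}(x,t)=U\big(\xi_0+\bn_0\cdot(x-x_0)-c(t-t_+),\ s_0+t-t_+\big).
\]
For other points let $U^{x_0}=\bu_\pm$. In both cases
\[
|\tU-U^{x_0}|\le C_\ell\eta_0\jb{x-x_0}^2\quad\text{on }\R^2\times[t_-,t_+].
\]
For $|x-x_0|\le ar/8$ this follows from the bounds in the proof of lemma~\ref{le:res} and from $|\partial_t\Phi|\le C\eta_0$. For larger $|x-x_0|$ it follows from boundedness.

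Let $\mG$ and $\mG^{x_0}$ be the evolution families of the linearizations of \eqref{eq:nf} at $\tU$ and at $U^{x_0}$. Convolution with $W$ is bounded for the norm $\sup_x\jb{x-x_0}^{-2}|v(x)|$. Gronwall's lemma in this norm gives
\begin{equation}\label{eq:loc}
|(\mG-\mG^{x_0})(t,t')v|(x)\le C_\ell\eta_0\jb{x-x_0}^2\norm v,\qquad t_-\le t'\le t\le t_+ .
\end{equation}
Taking $x=x_0$ and using lemma~\ref{le:lin}, we get $\norm{\mG(t,t')}\le C$ for small $\eta_0$.

By lemma~\ref{le:res}, $w$ solves the equation linearized at $\tU$ with a source $O(\bar\cR+\norm w^2)$. Duhamel's formula and a continuity argument give \eqref{eq:step0} for small $\eta_0$. With $w_*=\mG(t_+,t_-)w(t_-)$, they also give
\begin{equation}\label{eq:duh}
\norm{w(t_+)-w_*}\le C(\ell^{-1}\omega+\ell^2\bar\cR).
\end{equation}

\textbf{Construction of $g$.} From now on $t=t_+$. Take equally spaced angles $\vt_i$ with spacing comparable to $\ell/r$. Take a partition of unity $\varphi_i\ge0$ supported within one spacing of $\vt_i$, with $|\partial_\vt^j\varphi_i|\le C(r/\ell)^j$. Let $x_i$ be the point with $\vt=\vt_i$ and $\xi=0$, and let $g_i$ be the function given by lemma~\ref{le:lin} for $\mG^{x_i}(t_+,t_-)w(t_-)$. Then
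\[
g(\vt)=\sum_i\varphi_i(\vt)\,g_i\big(\vr(\vt_i,t_+)(\vt-\vt_i)\big)
\]
satisfies \eqref{eq:step1}. We claim that
\begin{equation}\label{eq:claim}
\norm{w_*-\chi E(Z)g}\le C\ell^{-1}\omega .
\end{equation}
Suppose that $|\xi(x)|\le\ell$ and $\varphi_i(\vt(x))\ne0$. Then $\chi(x)=1$ and $|x-x_i|\le C\ell$. Up to errors $C_\ell\eta_0$, the normal and tangential coordinates of $x-x_i$ are $\xi(x)$ and $\vr(\vt_i,t_+)(\vt(x)-\vt_i)$, and $s(x)=s(x_i)$. So \eqref{eq:loc} and lemma~\ref{le:lin} give the bound at $x$ with the $i$th local function in place of $g$. We then average with the weights $\varphi_i$. At any other point we use \eqref{eq:loc} with $x_0=x$. By lemma~\ref{le:lin} and $|E|\le C\jb\xi^{-1}$, both terms in \eqref{eq:claim} are $O(\ell^{-1}\omega)$ there. This proves the claim.

Finally,
\[
\tU_{t_+}[\Phi+g]-\tU_{t_+}[\Phi]=\chi E(Z)g+O\big(\norm g^2+\mu\norm g+[g]_1+[g]_2\big),
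\]
and the remainder is $O(\ell^{-1}\omega)$. Together with \eqref{eq:duh} and \eqref{eq:claim}, this proves \eqref{eq:step2}.

\textbf{The radial case.} Now $\mG$ is only applied to radial functions $v$. For an inner point $x_0$, put $v^0(x)=v((\bn_0\cdot x)\bn_0)$. We claim that
\begin{equation}\label{eq:rad}
|W*(v-v^0)|(x)\le Cr^{-1}\jb{x-x_0}^2\norm v .
\end{equation}
We may assume $|x-x_0|\le\sqrt r$. On the disk $\Omega=\{|x'-x_0|\le2\sqrt r\}$ we have $v=v^0\circ\Xi$, where $\Xi(x')=|x'|\bn_0+(\bn_0^\perp\cdot x')\bn_0^\perp$. Moreover $\Xi(x')-x'=O(|x'-x_0|^2/r)$ and $d\Xi=I+O(|x'-x_0|/r)$. Up to $O(\norm v/r)$, the convolution in \eqref{eq:rad} equals
\[
\int_\Omega\big[W(x-x')-W(x-\Xi(x'))\det d\Xi(x')\big]v(x')\,dx',
\]
and \eqref{eq:rad} follows from the mean value theorem.

The function $v-v^0$ vanishes on the line $\R\bn_0$. By \eqref{eq:rad} and Gronwall's lemma, \eqref{eq:loc} therefore holds on this line with $\mG^{x_0}v^0$ in place of $\mG^{x_0}v$. Since $v^0$ depends on one coordinate, \eqref{eq:dich} replaces part 2 of lemma~\ref{le:lin} and yields a constant $g$. The argument above gives \eqref{eq:claim} on one ray, and hence everywhere by symmetry.
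\end{proof}

\section{Existence and stability of rings}\label{s:stab}

We put $t_n=n\ell^2$ and always assume $R\ge\ell^2\ge1$.

\subsection{Proof of theorem~\ref{th:radial}}
Fix $\ell\ge2C_1$. On $[t_n,t_{n+1}]$ we use the phase $-\frac\bd c\log(1+ct/R)+\Psi_n$, with a constant $\Psi_n$ and $\Psi_0=0$. Its defect vanishes. As long as $|\Psi_n|\le1$, we have $\eta\le Cr^{-1}\log r$ and $\cR\le Cr^{-2}\log r$.

Let $\omega_n$ be the error at the start of this step, so that $\omega_0\le\delta+C/R$. The radial case of lemma~\ref{le:step} gives $\Psi_{n+1}$ with
\[
|\Psi_{n+1}-\Psi_n|\le C_1\omega_n,\qquad \omega_{n+1}\le\tfrac12\omega_n+Cr(t_n)^{-2}\log r(t_n).
\]
Hence $\omega_n\le2^{-n}\omega_0+Cr(t_n)^{-2}\log r(t_n)$ and $\sum\omega_n\le C(\delta+R^{-1}\log R)$. For small $\delta_0$ and large $R_0$, the smallness conditions thus hold at every step, and $\Psi_n$ converges to a limit $(\gamma_\infty,\phi_\infty)$. The stated estimate follows from \eqref{eq:step0} by summing the tail of the series, since the corrector and the cutoff change the ring by $O(1/r)$. \qed

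\subsection{The phase equation with jumps}
Let $\Phi^*$ be $\Lambda$-admissible. Constants may now depend on $\Lambda$. The phase $\Phi^*+\Psi$ has the same defect as $\Phi^*$ exactly when
\begin{equation}\label{eq:Psi}
\partial_t\Psi=\mathcal L\Psi+\cN,\qquad \cN=\vr^{-2}Q(\partial_\vt\Psi,\partial_\vt\Psi),
\end{equation}
where $\mathcal L\Psi=D\partial_\vt(\vr^{-2}\partial_\vt\Psi)+2\vr^{-2}Q(\partial_\vt\Phi^*,\partial_\vt\Psi)$. For periodic functions at time $t$ we use the norms
\[
|g|_j=|g|_{j,t}=r^{-j}\max_{0\le l\le j}R^{(j-l)/2}\norm{\partial_\vt^lg}.
\]
They dominate $[g]_j$, and \eqref{eq:step1} implies $|g|_j\le C_1\ell^{-j}\omega$ because $\sqrt R\le r/\ell$.

\begin{lemma}\label{le:phase}
Assume hypothesis~\ref{H3}. There are $\epsilon_1,C>0$, independent of $\ell$ and $R$, with the following property. Let $\epsilon\le\epsilon_1$, and let $g_n$, $n\ge1$, be smooth periodic functions with $|g_n|_{j,t_n}\le\epsilon\ell^{-j}n^{-5/4}$ for $0\le j\le4$. Let $\Psi$ vanish on $[0,t_1)$, jump by $g_n$ at $t_n$, and solve \eqref{eq:Psi} between the jumps. Then $\Psi$ is global and
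\begin{equation}\label{eq:A}
|\Psi|_0+t^{1/2}(r/R)^{1/8}|\Psi|_1+t|\Psi|_2+t^{5/4}(|\Psi|_3+|\Psi|_4)\le C\epsilon .
\end{equation}
Moreover $\norm{\Psi(t)-\Psi_\infty}\le C\epsilon(R/r)^{1/8}$ for some continuous $\Psi_\infty$.
\end{lemma}
\begin{proof}
\textbf{The linear part.} In the variables $\sigma=t/r\in[0,1)$ and $\vt'=\sqrt R\,\vt$, the equation $\partial_t\Psi=\mathcal L\Psi$ becomes
\[
\partial_\sigma\Psi=D\partial_{\vt'}(b\,\partial_{\vt'}\Psi)+2b\,Q(\partial_{\vt'}\Phi^*,\partial_{\vt'}\Psi),\qquad b=\big((1-\sigma)\vr_0+c\sigma\big)^{-2}.
\]
By hypothesis~\ref{H3}, this system is uniformly parabolic in the sense of Petrovskii. By admissibility, its coefficients and all their $\vt'$-derivatives are bounded and Lipschitz in $\sigma$, uniformly in $R$.

On a bounded time interval, the fundamental solution of such a system and its first space derivative satisfy the Gaussian bounds of the heat kernel \cite[Chapter 9]{Fr}. We apply this also to the differentiated systems, which have the same principal part, and compose. The propagator over a time $\Delta\sigma$ then maps $C^i$ to $C^j$ with norm at most $C(\Delta\sigma)^{-(j-i)/2}$ for $i\le j\le4$. Between the times $s$ and $t$ we have $\Delta\sigma=R(t-s)/(r(s)r(t))$. The propagator $\mP(t,s)$ of $\mathcal L$ therefore satisfies
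\begin{equation}\label{eq:P}
|\mP(t,s)g|_{j,t}\le C(t-s)^{-\frac{j-i}2}\Big(\frac{r(s)}{r(t)}\Big)^{\frac{i+j}2}|g|_{i,s},\qquad 0\le i\le j\le4 .
\end{equation}

Let $A$ be the supremum of the left side of \eqref{eq:A} up to a given time. We show that
\begin{equation}\label{eq:boot}
A\le C(\epsilon+A^2)
\end{equation}
as long as $A$ is below a fixed small constant. For $t\ge t_1$,
\[
\Psi(t)=\sum_{t_n\le t}\mP(t,t_n)g_n+\int_0^t\mP(t,s)\cN(s)\,ds .
\]

\textbf{The jumps.} By \eqref{eq:P} with $i=0$ or $i=j$,
\[
|\mP(t,t_n)g_n|_j\le C\epsilon\,n^{-5/4}(\ell^2+t-t_n)^{-j/2}\big(r(t_n)/r\big)^{j/2}.
\]
For $j=1$, the last factor is at most $(2nR/r)^{1/8}$. For $\kappa>1$ and $x\ge1$ we have
\[
\sum_{1\le n\le x}n^{-\kappa}(1+x-n)^{-j/2}\le Cx^{-\min(\kappa,j/2)}.
\]
Taking $x=t/\ell^2$ and $\kappa=5/4$ or $9/8$, we find that the jumps contribute at most $C\epsilon$ to $A$.

\textbf{The times $s\ge\min(t/2,R)$.} By Leibniz' rule, at time $s$,
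\[
|\cN|_0\le CA^2s^{-1}(R/r(s))^{1/4},\quad |\cN|_1\le CA^2s^{-3/2},\quad |\cN|_2+|\cN|_3\le CA^2s^{-7/4}.
\]
On $[t/2,t]$ we use \eqref{eq:P} with $i=\max(j-1,0)$, and the contribution to $A$ is at most $CA^2$. On $[R,t/2]$, if this interval is not empty, we use $i=0$. The integral then has $|\cdot|_0$-norm at most $CA^2$. For $j\ge1$, its $|\cdot|_j$-norm is at most
\[
CA^2t^{-j/2}\Big(\frac Rr\Big)^{1/8}\int_R^\infty\Big(\frac Rs\Big)^{1/8}\frac{ds}s\le CA^2t^{-j/2}\Big(\frac Rr\Big)^{1/8}.
\]

\textbf{The times $s\le t':=\min(t/2,R)$.} Here the bound on $|\cN|_0$ would lose a factor $\log R$, so we use an energy estimate. With $y=R\vt$, equation \eqref{eq:Psi} reads
\[
\partial_s\Psi=D(\tilde b\Psi_y)_y+2\tilde bQ(\Phi_y^*,\Psi_y)+\tilde bQ(\Psi_y,\Psi_y).
\]
The coefficient $\tilde b=R^2/\vr^2$ is comparable to $1$, and $|\Phi_y^*|\le CR^{-1/2}\le C/\sqrt{t'}$. Fix $y_0$ and let $\varpi(y)=e^{-|y-y_0|/\sqrt{t'}}/\sqrt{t'}$. In the scalar product adapted to $D$, integration by parts over $\R$ gives
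\[
\frac d{ds}\int\varpi|\Psi|^2\le-(\alpha-CA)\int\varpi|\Psi_y|^2+\frac{CA^2}{t'} .
\]
The jumps of $\int\varpi|\Psi|^2$ add up to at most $CA\epsilon$. Hence, for small $A$,
\[
\int_0^{t'}\!\!\int\varpi|\Psi_y|^2\,dy\,ds\le C(A^2+A\epsilon).
\]
For $s\le t'$, the Gaussian bound shows that the kernel of $\mP(3t'/2,s)$ in the variable $y$, evaluated at $y_0$, is at most $C\varpi$. Since $y_0$ is arbitrary,
\[
\Big\|\int_0^{t'}\mP(3t'/2,s)\cN(s)\,ds\Big\|\le C(A^2+A\epsilon).
\]
We propagate from $3t'/2$ to $t$ by \eqref{eq:P} with $i=0$. This gains a factor $Ct^{-j/2}(R/r)^{j/2}$, and \eqref{eq:boot} follows.

\textbf{Conclusion.} The quantity $A$ is initially zero, is continuous between the jumps, and increases by at most $C\epsilon$ at a jump. For small $\epsilon_1$, \eqref{eq:boot} thus gives $A\le C\epsilon$ as long as the solution exists. This bound excludes blow-up of the semilinear system \eqref{eq:Psi}.

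Let $R\le t\le t''\le2t$. Since $\norm{\mathcal Lg}\le C|g|_2$, estimate \eqref{eq:P} with $(i,j)=(1,2)$ gives
\[
\norm{(\mP(t'',t)-I)\Psi(t)}\le C\sqrt t\,|\Psi(t)|_1\le C\epsilon(R/t)^{1/8}.
\]
The jumps and the source on $(t,t'']$ add at most $C\epsilon(R/t)^{1/4}$. Summing over dyadic intervals proves the last assertion for $t\ge R$. For $t\le R$ it follows from \eqref{eq:A}.
\end{proof}

\subsection{Proof of theorem~\ref{th:shadow}}
We choose $\ell$ first, and then $\delta_0$ and $R_0$. We construct the jumps $g_n$ inductively, with $\epsilon=C_1\varepsilon$ in lemma~\ref{le:phase}, so that $\Phi=\Phi^*+\Psi$ satisfies
\begin{equation}\label{eq:ind}
\omega_n:=\|\bu(t_n)-\tU_{t_n}[\Phi(t_n)]\|\le\varepsilon(n+1)^{-5/4}.
\end{equation}
For $n=0$ this holds when $R$ is large, because $\omega_0\le\delta+C/R$.

Suppose that $g_1,\dots,g_n$ have been constructed. Apply lemma~\ref{le:phase} with all later jumps equal to zero. Admissibility gives $\norm{\partial_t\Phi^*+\bd/\vr}\le CR/r^2$, and hence $\norm{\gamma^*}\le C\log r$. It also gives $[\Phi^*]_j\le Cr^{-j/2}$ and $\norm\bh+[\bh]_1+[\bh]_2\le Cr^{-3/2}$.

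On $[t_n,t_{n+1}]$ we have $r\ge t_{n+1}$ and $r^{-1/4}\le\varepsilon$. Moreover either $\Psi=0$ or $t\ge t_{n+1}/2$. So \eqref{eq:A} yields
\[
\eta\le C\varepsilon\,t_{n+1}^{-1/4},\qquad \mu\le C\,t_{n+1}^{-1},\qquad \cR\le C_2\varepsilon\,t_{n+1}^{-5/4},
\]
with $C_2$ independent of $\ell$. If $\varepsilon$ is small in terms of $\ell$, lemma~\ref{le:step} applies. It gives a jump $g_{n+1}$ of the required size, and
\[
\omega_{n+1}\le C_1(\ell^{-1}+C_2\ell^{-1/2})\,\varepsilon(n+1)^{-5/4}.
\]
We fix $\ell$ so that $C_1(\ell^{-1}+C_2\ell^{-1/2})\le2^{-5/4}$. This closes the induction.

By \eqref{eq:step0}, \eqref{eq:ind} and $|V|\le C\mu$, we get
\[
\norm{\bu(t)-\cU_t[\Phi^*(t)+\Psi(t)]}\le C\Big(\frac1r+\frac\varepsilon{1+t}\Big)\le C\varepsilon\frac Rr .
\]
Lemma~\ref{le:phase}, applied to the whole sequence $(g_n)$, now gives \eqref{eq:main}. \qed

\subsection{Proof of theorem~\ref{th:twist}}
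Since $\nu^2\le CR$, the function $\partial_\vt\Phi^N-\nu\be_2$ and all its $\vt$-derivatives are bounded uniformly in $R$, $N$ and $t$. Also
\[
\partial_t\Phi^N=-\vr^{-1}\bd+\nu^2\vr^{-2}Q(\be_2,\be_2).
\]
The defect and its $\vt$-derivatives are therefore $O((1+|\nu|)r^{-2})$. So $\Phi^N$ is admissible, with $\Lambda$ independent of $R$ and $N$.

For fixed $R$ and $|x|\to\infty$, we have $\vt(x)-\arg x\to0$ and $\zeta(x)-|x|+Rh_\Gamma(\arg x)\to0$. The limit formula follows from \eqref{eq:main} by letting $t\to\infty$ in \eqref{eq:PhiN}. Where $\chi\ne1$, both expressions tend to $\bu_\pm$. \qed

\section{Instabilities}\label{s:instab}

\subsection{Proof of theorem~\ref{th:pls}}
Let $\bu$ be a circular wave. By theorem~\ref{th:radial},
\begin{equation}\label{eq:late}
\sup_x\big|\bu(x,t_0)-U(|x|-R(t_0),s(t_0))\big|\to0\quad\text{as }t_0\to\infty,
\end{equation}
for continuous functions $R(t_0)$ and $s(t_0)$ that tend to infinity.

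Assume hypothesis~\ref{H3}. We apply theorem~\ref{th:twist} from the time $t_0$, with the circle of radius $R(t_0)$, $N=0$ and $\phi_0\equiv s(t_0)$. The constants do not depend on $t_0$. Both $\bu$ and any $\delta$-perturbation of it stay within $C(\delta+o(1))$ of the same ring. This settles all large $t_0$, and continuous dependence settles the remaining bounded set of $t_0$.

Assume now that $\mS_k$ has spectral radius greater than $1$. The time-$T$ map of \eqref{eq:nf}, followed by the shift by $cT$, is a smooth map of $\cC(\R^2)$ that fixes $U(x_1,0)$. Its derivative acts as $\mS_k$ on the functions $e^{ikx_2}v(x_1)$, so it has spectral radius greater than $1$. Such a fixed point of a $C^2$ map is unstable \cite[Theorem 5.1.5]{He}. Thus there are $\epsilon_0>0$ and arbitrarily small $v\in\cC(\R^2)$ such that the solutions starting from $U(x_1,0)$ and from $U(x_1,0)+v$ differ by more than $\epsilon_0$ at some point and some time.

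Choose times $t^j\to\infty$ with $s(t^j)\in T\mathbb Z$, and put $x^j=(R(t^j),0)$. By \eqref{eq:late}, $\bu(x^j+\cdot,t^j)\to U(x_1,0)$ in the norm $\sup_x\jb x^{-2}|\cdot|$. The flow is Lipschitz in this norm on bounded time intervals. For large $j$, the perturbation $v(\cdot-x^j)$ applied at time $t^j$ therefore grows beyond $\epsilon_0$. \qed

\subsection{Proof of theorem~\ref{th:sharp}}
Condition \eqref{eq:ell} is open in $k$, so we may assume that $kT/2\pi$ is a nonzero rational number. On functions of period $2\pi/|k|$, consider the semilinear parabolic system
\[
\partial_\sigma\Theta=D\Theta_{yy}+2Q(\be_2,\Theta_y)+Q(\Theta_y,\Theta_y).
\]
Its linearization at $0$ has discrete spectrum and an eigenvalue with positive real part. The strong unstable manifold (see the proof of \cite[Theorem 5.1.3]{He}) provides an arbitrarily small solution on $(-\infty,0]$ with $\Theta(\cdot,0)\ne0$ and $\Theta\to0$ as $\sigma\to-\infty$. All its $y$-derivatives are bounded, by parabolic smoothing.

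The columns of $E(s)$ are linearly independent, uniformly in $s$. We can therefore fix $\Theta$ so small that
\begin{equation}\label{eq:low}
\sup_\xi|U(\xi-\gamma,s+\phi)-U(\xi,s)|\ge\alpha|(\gamma,\phi)|
\end{equation}
for all $s$ and all $|(\gamma,\phi)|\le\sup|\Theta|$.

Given $\lambda$, take a large $N$ with $k\nu\in\mathbb Z$, and put $R=(N/\lambda)^2$. Here $\vr=R+ct$, and
\[
\Phi^*=\Phi^N+\Theta\Big(\nu\vt,-\frac{\nu^2}{c\vr}\Big)
\]
is a phase that solves \eqref{eq:phase} exactly. It is admissible, with $\Lambda$ depending on $\lambda$ but not on $N$. At $t=0$ the second argument of $\Theta$ is $-(\lambda T/2\pi)^2/c$. We fix $\lambda$ so large that $\bu(0):=\cU_0[\Phi^*(0)]$ is $\delta$-close to $\cU_0[\Phi^N(0)]$.

By theorem~\ref{th:shadow}, $\norm{\bu(t)-\cU_t[\Phi^*(t)]}\le C_\lambda R^{-1/4}$ for all $t$. As $t\to\infty$, $\Phi^*-\Phi^N$ tends to $\Theta(\nu\vt,0)$. By \eqref{eq:low}, the conclusion holds for large $N$ with $\epsilon_0=\frac\alpha2\norm{\Theta(\cdot,0)}$, which does not depend on $\delta$. \qed

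\section{Examples}\label{s:ex}

Let $K$ be the planar Gaussian of unit variance and $K_0$ its marginal. If $W$ is a constant matrix times $K$, then $W_k=e^{-k^2/2}W_0$ and $M=W_0/2$. For a scalar function $b$ and $c>0$ we write $A_bv=cv'-v+b\,K_0*v$.

\subsection{Three preliminary facts}

\begin{lemma}\label{le:decay}
Suppose that, for some norm on $\R^P$ and some $\lambda_0>0$, the bounded matrix function $B$ satisfies
\begin{equation}\label{eq:contr}
|e^{-Lt}|\le e^{-\lambda_0t},\qquad \limsup_{|\xi|\to\infty}\int|B(\xi)W_0(z)|\,dz<\lambda_0 .
\end{equation}
If $g$ decays rapidly, so does every bounded solution of $-cv'+Lv=B\,W_0*v+g$. In particular, all derivatives of a bounded rigid wave satisfying \eqref{eq:contr} decay rapidly.
\end{lemma}
\begin{proof}
Cut off $B$ on a large interval, and move the part that was removed into $g$. The map $v\mapsto\int_0^\infty e^{-Lt}(B\,W_0*v+g)(\cdot+ct)dt$ is then a contraction for the supremum norm. It is also one with the weight $(1+\epsilon|\xi|)^j$ if $\epsilon$ is small, and the two fixed points coincide. For the last assertion, differentiate \eqref{eq:wave} repeatedly.
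\end{proof}

The next lemma is a standard Perron--Frobenius argument.

\begin{lemma}\label{le:PF}
Let $b\in X$ be positive with $\limsup_{|\xi|\to\infty}b<1$. Suppose that $A_be=0$ for a nonzero $e\ge0$ in $C_0(\R)$, and fix $t>0$. Then $1$ is an algebraically simple isolated eigenvalue of $e^{tA_b}$ on $X$, and the rest of the spectrum lies in the open unit disk. On $C_0(\R)$, the left eigenvector $\psi$ is a positive measure of full support. If $0\le\tilde b\le b$ and $\tilde b\ne b$ in $X$, then $e^{tA_{\tilde b}}$ has spectral radius less than $1$.
\end{lemma}
\begin{proof}
Let $0\le\tilde b\le b$. Split $\tilde b$ into a function of supremum norm less than $1$ and a compactly supported one. The latter gives a compact perturbation, so the essential spectral radius of $e^{tA_{\tilde b}}$ is less than $1$ \cite[Proposition IV.2.12]{EN}. The induced operator on $X/C_0$ has norm less than $1$. Generalized eigenvectors for eigenvalues of modulus at least $1$ therefore lie in $C_0$.

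The operator $e^{tA_b}$ is positive. By the Dyson series it dominates an integral operator with strictly positive kernel. Its spectral radius is at least $1$ and is a pole of the resolvent, so the Krein--Rutman theorem gives a positive eigenmeasure $\psi$, which has full support. Pairing with $e$ shows that the radius is $1$.

If $v$ is an eigenvector of $e^{tA_{\tilde b}}$ for an eigenvalue of modulus at least $1$, then
\[
|v|\le|e^{tA_{\tilde b}}v|\le e^{tA_{\tilde b}}|v|\le e^{tA_b}|v| .
\]
Pairing with $\psi$ shows that these are equalities. The last one forces $\tilde b=b$, and the middle one forces $v$ to have constant argument. So the eigenvalue is $1$ and its eigenspace is a line. Since $\psi(e)>0$, there is no Jordan block.
\end{proof}

We also need a \emph{persistence argument}. Let a rigid wave satisfy hypotheses~\ref{H2}, \ref{H3} and \eqref{eq:contr}, and let $L$, $f$ and $W$ depend smoothly on parameters. Since $0$ is an algebraically simple isolated eigenvalue of $\mA_0$, the implicit function theorem continues $(U,c)$ in $\{U\in X:U'\in X\}\times\R$. Condition \eqref{eq:contr} is open, so the decay persists.

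The spectral conditions do not depend on the choice of $T$, and we take $T=1/c$. Then $T\mA_k$ is $\partial_\xi$ plus a bounded operator. Hence $\mS_k$ and its $k$-derivatives are norm continuous in the parameters, uniformly in $k$. The spectral subspace of $\mS_0$ near $1$ keeps its dimension and contains the columns of $E$, so hypothesis~\ref{H2} persists. The objects $\Pi$ and $D$ vary continuously. Hypothesis~\ref{H3} persists by \eqref{eq:J} for small $k$, and by upper semicontinuity of the spectrum for the other $k$, including $k=\infty$.

\subsection{Proof of proposition~\ref{pr:ex}}
Take $\beta>4$ and $\theta$ slightly less than $1/2$. The function $S(u-\theta)-u$ has exactly three zeros $u_1<u_2<u_3$, with $S'(u_j-\theta)<1$ for $j=1,3$, and its integral over $[u_1,u_3]$ is positive. Under these conditions, Ermentrout and McLeod \cite{EM} provide a monotone front $h$ of $\partial_th=-h+K_0*S(h-\theta)$, from $u_3$ at $-\infty$ to $u_1$ at $+\infty$, with speed $c>0$. Then
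\[
\bar u=\int_0^\infty e^{-t}S(h(\cdot+ct)-\theta)\,dt
\]
satisfies $K_0*\bar u=h$ and is a front of $\partial_tu=-u+S(K_0*u-\theta)$. Lemmas~\ref{le:decay} and \ref{le:PF} apply with $b_0=S'(h-\theta)$ and $e=-\bar u'$.

\textbf{Proof of 1.} Take $\tau=1$, $K_e=K_i=K$, $\theta_e=\theta_i=\theta$, $a_{ee}=a_{ie}=1+J$ and $a_{ei}=a_{ii}=J>0$. This is the balanced connectivity of \cite{MM}. Then $(\bar u,\bar u)$ is a front of \eqref{eq:wc}. In the variables $(u,u-v)$, the operator $\mA_k$ is triangular. Its diagonal entries are $A_b$ with $b=e^{-k^2/2}b_0$, and $c\partial_\xi-1$. Moreover
\[
D=\frac{\psi(b_0K_0*e)}{2\psi(e)}>0 .
\]
Lemma~\ref{le:PF} gives hypotheses~\ref{H2} and \ref{H3}. Condition \eqref{eq:contr} holds for the norm $|u|+J|u-v|$. The state $(u_3,u_3)$ is stable by lemma~\ref{le:lin}, and $a_{ee}S'(u_3-\theta)>1$ for large $J$. The persistence argument gives an open set of parameters.

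\textbf{Proof of 2.} For $(u,z)\in\R\times\mathbb C$, consider
\[
\begin{aligned}
\partial_tu&=-u+S\Big(K*u-\theta+\kappa\frac{|K*z|^2}{1+|K*z|^2}\Big),\\
\partial_tz&=-(1-i)z+G(K*u)\frac{K*z}{\sqrt{1+|K*z|^2}} .
\end{aligned}
\]
Here $G$ is smooth, positive and constant outside a compact set. We require $G(u_1),G(u_3)<1$, and that $G(h(\xi))$ is large for $\xi\in[0,2]$. Hypothesis~\ref{H1} holds. Replacing $z$ by $e^{it}z$ turns $1-i$ into $1$. A real rigid wave $(\bar u,\bar z)$ of the new system gives the MTW $U=(\bar u(\xi),e^{is}\bar z(\xi))$ with $T=2\pi$. The substitution does not change $\mS_k$, $D$ or $Q$, so we compute in the new system.

First let $\kappa=0$. The map
\[
z\mapsto\int_0^\infty e^{-t}\Big[G(h)\frac{K_0*z}{\sqrt{1+(K_0*z)^2}}\Big](\cdot+ct)\,dt
\]
is order preserving and bounded. By the choice of $G$, it maps the indicator function of $[0,1]$ above itself. The iterates of this function increase to a smooth fixed point $\bar z>0$. Put
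\[
b_1=G(h)\big(1+(K_0*\bar z)^2\big)^{-3/2},\qquad b_2=G(h)\big(1+(K_0*\bar z)^2\big)^{-1/2}.
\]
Then $b_1<b_2$ and $A_{b_2}\bar z=0$, and $\bar z$ decays rapidly by lemma~\ref{le:decay}. In the variables $(u,\Re z,\Im z)$, the operator $\mA_k$ is triangular, with diagonal entries $A_b$ for $b=e^{-k^2/2}b_j$, $j=0,1,2$. The third variable decouples from the first two. The columns of $E$ are $(-\bar u',-\bar z',0)$ and $(0,0,\bar z)$. The matrix $D$ is diagonal, and its entries are positive as in part 1. Lemmas~\ref{le:decay} and \ref{le:PF} give hypotheses~\ref{H2} and \ref{H3}.

For small $\kappa$, we continue the real wave $(\bar u,\bar z)$ by the persistence argument. Its limits remain the isolated equilibria $(u_3,0)$ and $(u_1,0)$, so $\bar z$ still decays rapidly. Both columns of $E$ remain in the kernel of $\mA_0$ by symmetry. The spectral part of the persistence argument then applies with $m=2$.

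It remains to check \eqref{eq:ell}. The third variable still decouples. Since $H(\be_2,\be_1)=(0,0,-\bar z')$ and $H(\be_2,\be_2)=(0,-\bar z,0)$, we have
\[
Q(\be_2,\cdot)=\begin{pmatrix}0&q_1\\ q_2&0\end{pmatrix}.
\]
At $\kappa=0$, the identity $K_0'=-\xi K_0$ gives $A_{b_2}(\xi\bar z)=c\bar z+b_2K_0*\bar z'$. Applying the left eigenvector of $A_{b_2}$ yields $q_2=c/2$. So $q_2>0$ for small $\kappa$.

Write the first row of $\Pi$ as $(\psi_1,\psi_2,0)$. The equation $\Pi\mA_0=0$ gives $\psi_2(v)=\psi_1\big(B_{12}K_0*(-A_{B_{22}})^{-1}v\big)$. Hence
\[
q_1=-\tfrac12\,\psi_1\Big(B_{12}\,K_0*\big[\bar z+(-A_{B_{22}})^{-1}(B_{22}K_0*\bar z)\big]\Big).
\]
As $\kappa\to0$, $\psi_1$ tends to the positive left eigenvector of $A_{b_0}$, and $B_{12}/\kappa$ tends to a positive function in $C_0$. Also $B_{22}\to b_1$, and $(-A_{b_1})^{-1}$ is a positive operator. So $q_1<0$ for small $\kappa>0$. The matrix in \eqref{eq:ell} then has the eigenvalue $2|k|\sqrt{-q_1q_2}+O(k^2)$, whose real part is positive for small $k\ne0$. \qed

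\section{Discussion}\label{s:disc}

Under hypotheses~\ref{H1}--\ref{H3}, a large convex ring keeps a lasting record of how it was launched. Its far field contains the support function of the initial curve and the winding number. When $d_2\ne0$, the initial curvature is also written into the phase of the modulation. All the coefficients come from the one-dimensional wave and its adjoint Floquet modes, so they can be evaluated along the branches computed in \cite{HV}.

We have not proved the spectral hypotheses for a pulse of \eqref{eq:wc}. The Floquet computations of \cite{HV} are numerical evidence for hypothesis~\ref{H2}, which is all that theorem~\ref{th:radial} needs. They do not address hypothesis~\ref{H3} or condition \eqref{eq:ell}. Our modulated example belongs to the class \eqref{eq:nf}, but it is not a two-population network.

The theorems concern rings that are already large and convex. They do not describe ignition by a small stimulus, the focusing of non-convex arcs, or conduction delays. We have not tried to optimize the exponents $1/4$ and $1/8$. Finally, theorem~\ref{th:sharp} shows that a strongly twisted ring can move away from its symmetric form, but not what happens next. It would be interesting to know whether it can lose part of its winding number through phase slips.

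\end{document}
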